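# ACCELERATED TRACKING OF A TRANSLATED STRONGLY CONVEX FUNCTION: A SMOOTHNESS THRESHOLD AT 3/2

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** In the model of V. Dupač [5], a regression function of unknown but fixed shape is carried along an unknown path $\theta_n$, and one observation is allowed at each instant. Dupač showed that a correction for trend enables the Robbins-Monro method to follow a nearly linear path. His order relations do not display the dependence of the error on the regression function. In many dimensions, this dependence is a central question.

Let the regression function be the $L$-Lipschitz gradient of a $\mu$-strongly convex function, and put $\kappa=L/\mu$. If the function is at rest and is observed exactly, accelerated methods halve the error in about $\kappa^{1/2}$ steps, and no dimension-free method is faster [9], [10]. Can acceleration be combined with correction for trend, and for which trends?

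We consider paths whose $k$-th differences at lag $r$ are at most $\delta\omega(r)$, where the order $k$ and the modulus of smoothness $\omega$ are arbitrary. For exact observations in an infinite-dimensional Hilbert space, we determine the limiting minimax error $\mathcal R$, over all methods, up to a factor depending only on $k$ (Theorem 3). For $\omega(r)=r^s$, $0\le s\le k$, the result is

$$
\mathcal R\asymp\delta\cdot\begin{cases}
\kappa^{1/2}, & s<\tfrac12,\\
(\kappa\log 2\kappa)^{1/2}, & s=\tfrac12,\\
\kappa^{2s/(2s+1)}, & \tfrac12<s<\tfrac32,\\
(\kappa\log 2\kappa)^{3/4}, & s=\tfrac32,\\
\kappa^{s/2}, & s>\tfrac32 .
\end{cases}\tag{1}
$$

For $s>\frac12$, observation errors of variance $\sigma^2$ add a term of the exact order $\delta^{1/(2s+1)}(\sigma/\mu)^{2s/(2s+1)}$. For rougher paths observed with errors, our bounds need not agree.

Full acceleration means an error of order $\delta\omega(\kappa^{1/2})$, the unpredictable part of the motion during $\kappa^{1/2}$ steps. By (1), it is possible precisely when $s>\frac32$; Corollary 2 gives the criterion for a general modulus. In particular, a minimum with an unknown linear or polynomial trend can be located, from exact gradients, with a geometric rate $\exp(-cn/\kappa^{1/2})$, as if it were at rest (Corollary 1).

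The upper bounds hold in every dimension. They are attained by an explicit linear recursion, which uses $\mu,L,k,\omega$ and, in the presence of errors, $\sigma/\delta$ (Section 2). The lower bounds cover nonlinear and randomized methods (Section 3).

Dupač's scheme was extended to other trends by Uosaki [12] and Ruppert [11]. The closest work on the role of $\kappa$ is that of Madden, Becker and Dall'Anese [8], who allow the shape to change and suppose $|\theta_{n+1}-\theta_n|\le\delta$. They obtain the error $\frac12(\kappa+1)\delta$ for the gradient method and a lower bound of order $\kappa^{1/2}\delta$. They attain the latter by evaluating gradients of *past* functions, which Dupač's model does not permit. Cutler, Drusvyatskiy and Harchaoui [3] analyse the stochastic gradient method under drift. For trends that obey a known model exactly, Wu, Petersen and Shames [14] find the best rate of linear methods on quadratic functions, and Van Scoy and Bianchin [13] design methods for strongly convex functions by convex synthesis.

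Several devices below are borrowed. Inequality (16) is the weighted off-by-one inequality of Lessard, Recht and Packard [7], which goes back to Zames and Falb [15]. The idea of giving up part of the acceleration in exchange for robustness is due to Devolder, Glineur and Nesterov [4]. Lower bounds by successive disclosure of coordinates and by smoothing come from [9] and [6]. To these we add a recursion with one average for every dyadic time scale, and a least favourable trend in the form of a wave travelling through the coordinates.

Two standard facts of convex analysis in a Hilbert space will be needed ([1], Chapters 12, 14 and 18).

LEMMA. (i) *If $\varphi$ is convex and its gradient $\varphi'$ is $\gamma^{-1}$-Lipschitz, then*

$$\varphi(v)\ge\varphi(u)+\langle\varphi'(u),v-u\rangle+\tfrac12\gamma|\varphi'(v)-\varphi'(u)|^2.\tag{2}$$

(ii) *If $F-|\cdot|^2$ is convex and continuous, then $f(u)=\min_v\{F(v)+\frac12\kappa|u-v|^2\}$ is $2\kappa/(\kappa+2)$-strongly convex and has the same minimum point as $F$. Its gradient is $\kappa$-Lipschitz and equals $\kappa(u-v)$, where $v$ attains the minimum.*

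The letter $K$ stands for positive constants depending only on $k$; its value may change from one occurrence to the next. The letters $h,\tau,T$ always denote members of the sequence $1,2,4,8,\dots$, and sums over $h$ are taken accordingly.

**2. The accelerated Robbins-Monro method.** Let $H$ be a real separable Hilbert space. Let $f$ be an unknown function on $H$, with minimum at $0$ and gradient $M$, such that

$$f-\tfrac12\mu|\cdot|^2\ \text{is convex},\qquad |M(u)-M(v)|\le L|u-v|,\qquad 0<\mu\le L.\tag{3}$$

At time $n=1,2,\dots$ we choose $x_n$ and observe

$$y_n=M(x_n-\theta_n)+\xi_n,\qquad E[\xi_n\mid\mathcal F_n]=0,\qquad E[|\xi_n|^2\mid\mathcal F_n]\le\sigma^2,\tag{4}$$

where $\mathcal F_n$ is generated by $y_1,\dots,y_{n-1}$ and by any randomization used.

Write $\Delta_r\theta_n=\theta_n-\theta_{n-r}$ and $\Delta=\Delta_1$. Let $k\ge1$ be an integer, and let $\omega$ be nondecreasing on $[1,\infty)$, with $\omega(1)=1$ and $\omega(2r)\le2^k\omega(r)$. The unknown nonrandom trend is to satisfy

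$$|\Delta_r^k\theta_n|\le\delta\omega(r)\qquad\text{for } r=1,2,\dots\text{ and } n>kr.\tag{5}$$

Polynomials of degree less than $k$ satisfy (5) with $\delta=0$. Dupač's condition $\theta_{n+1}-(1+n^{-1})\theta_n=O(n^{-t})$ gives (5) within each interval $[N,2N]$, with $k=2$, $\omega(r)=r$, $\delta=O(N^{-t})$.

Set

$$I(\tau)=\sum_{h\le\tau}\omega(h)h^{-1/2},\qquad J(\tau)=\sum_{h\le\tau}\omega(h)h^{-3/2},\qquad W(\tau)=\tau^{1/2}I(\tau).\tag{6}$$

The ratio $I(\tau)/J(\tau)$ is a weighted mean of the numbers $h\le\tau$, so it is nondecreasing and lies in $[1,\tau]$. Let $\tau_0$ be the least $\tau$ for which

$$\tau I(\tau)\ge\kappa J(\tau).\tag{7}$$

Then $\tau_0\ge\kappa^{1/2}$, and (7) holds for all $\tau\ge\tau_0$. Note also that

$$\omega(\tau)\le W(\tau)\le W(2\tau)\le KW(\tau),\qquad W(\tau)\le K\tau^k.\tag{8}$$

All sequences in this section are put equal to zero for $n\le0$. A power series $B(z)=\sum_{j\ge0}b_jz^j$ acts on them by $(Bx)_n=\sum_jb_jx_{n-j}$; thus $\Delta_r=1-z^r$. Choose $\tau\ge11k^2\tau_0$, and define, for $h\le\tau$, the numbers

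$$\epsilon=\frac1{24k^3},\quad p=\frac{5k\kappa}{\tau},\quad c_h=\frac{\omega(h)}{h^{1/2}}\Big(1+\frac{\kappa}{\tau h}\Big),\quad c=\sum_{h\le\tau}c_h,\quad a_h=\frac{\epsilon c_h}{c\tau},\tag{9}$$

and the series

$$
\begin{gathered}
S_h=\frac1{1-(1-h^{-1})z},\qquad U=\frac{S_\tau}{\tau},\qquad Q=1-(1-U)^k,\qquad V=\sum_{h\le\tau}a_hS_h,\\
\Pi=1+p\Delta,\qquad Z=2(Q+p\Delta Q^3)+(1-Q^2)V.
\end{gathered}\tag{10}
$$

With $\gamma=Z(0)/(1+p)$ and $m=1/(2-\gamma)$, the scheme is

$$x=(Z/\Pi-\gamma)(mx-y/\mu).\tag{11}$$

The series $Z/\Pi-\gamma$ has no constant term, so (11) determines $x_n$ from the earlier observations. It can be computed by a recursion that stores at most $K\log2\tau$ vectors.

The parts of (11) have separate functions. The vector $x_n-y_n/(m\mu)$ is a crude estimate of $\theta_n$, and the scheme extrapolates these estimates. The series $Q$ provides the correction for trend, and $\Pi$ provides momentum. The series $V$ contains one moving average for each time scale $h$, weighted according to the disturbance that the trend can produce on that scale.

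THEOREM 1. *Assume* (3), (4), (5), *and let $|\theta_1|,\dots,|\theta_k|\le\Gamma$. If $\tau\ge11k^2\tau_0$, then the scheme* (11) *satisfies, for every $n$,*

$$(E|x_n-\theta_n|^2)^{1/2}\le K\Big\{\delta W(\tau)+\frac{\sigma}{\mu\tau^{1/2}}+\tau^{2k}(\Gamma+\delta)e^{-n/(10\tau)}\Big\}.\tag{12}$$

PROOF. Dividing $f$ and $y_n$ by $\mu$, we may suppose $\mu=1$, $L=\kappa$. All second moments below are finite, by induction on $n$.

*(a) Properties of the coefficients.* Since $\tau^2\ge121k^4\kappa$, we have $p\le\epsilon\tau$. Since $0<Q(0)\le k/\tau$, it follows that

$$0<\gamma\le Z(0)\le5k/\tau,\qquad\gamma\le1/\kappa,\qquad\tfrac12<m\le1.\tag{13}$$

By (7), $c\tau^{1/2}\le2W(\tau)$.

Put $\rho=1+1/(4\tau)$ and $\|B\|=\sum|b_j|\rho^j$. This norm is submultiplicative. Call $B$ *bounded* if $\|B\|\le K$. For $h\le\tau$ we have $1-(1-h^{-1})\rho\ge3/(4h)$, so $\|S_h\|\le4h/3$. Hence $\|U\|\le\frac43$ and $\|V\|\le\frac43\epsilon$. Also $\|1/\Pi\|=(1-p/(4\tau))^{-1}\le\frac43$. The identity

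$$1-U=(\tau-1)\Delta U\tag{14}$$

shows that $p\Delta U$ is bounded. As $Q=U\sum_{j<k}(1-U)^j$, the series $Z$ is a bounded multiple of $U$ plus a bounded multiple of $V$.

On the circle $|z|=\rho$ we have $\operatorname{Re}(1/U)=1+(\tau-1)\operatorname{Re}(1-z)\ge\frac34$, that is, $|U|^2\le\frac43\operatorname{Re}U$. Thus $1-|1-U|^2\ge\frac23\operatorname{Re}U\ge0$. It follows that

$$|Q|\le k|U|,\qquad |p\Delta U|\le2\epsilon,\qquad\operatorname{Re}Q\ge1-|1-U|\ge\tfrac13\operatorname{Re}U.$$

Consequently $|2p\Delta Q^3|+|Q^2V|\le\frac{16}3\epsilon k^3|U|^2\le\frac13\operatorname{Re}U$, and

$$\operatorname{Re}Z\ge\tfrac13\operatorname{Re}U+\operatorname{Re}V\qquad\text{for }|z|=\rho.\tag{15}$$

*(b) The use of convexity.* Fix $N$, and for two random sequences write

$$[X,Y]=\sum_{n\le N}\rho^{2(n-N)}E\langle X_n,Y_n\rangle.$$

By (13), the function $\varphi=f-f(0)-\frac12m|\cdot|^2$ satisfies the assumptions of part (i) of the Lemma. Put

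$$u_n=x_n-\theta_n,\qquad g_n=\varphi'(u_n),\qquad v_n=u_n-\gamma g_n,\qquad q_n=\varphi(u_n)-\tfrac12\gamma|g_n|^2.$$

Inequality (2) can be written as $\langle g_n,v_n-v_j\rangle\ge q_n-q_j$, for all $n,j\ge0$. Taking $n=0$ gives $q_j\ge0$. Taking $j=0$ and $j=n-1$ gives $\langle g_n,(\Pi v)_n\rangle\ge(1+p)q_n-pq_{n-1}$. Since $p\rho^2\le1+p$, summation yields

$$[g,\Pi v]\ge0.\tag{16}$$

Let $G=g+\xi$ and $D=m(2\Pi-Z)\theta$. We have $mx-y=m\theta-G$ and $1+m\gamma=2m$, so (11) becomes

$$u=-\Pi^{-1}(D+ZG)+\gamma G.\tag{17}$$

Hence $\Pi v=-D-ZG+\gamma\Pi\xi$. Since $(\Pi v)_n$ is $\mathcal F_n$-measurable, $[\xi,\Pi v]=0$, and $g$ may be replaced by $G$ in (16). Therefore

$$[G,ZG]\le|[G,D]|+|[G,\gamma\Pi\xi]|.\tag{18}$$

*(c) The left side of* (18). Let $X=S_hG$ and $t=1-h^{-1}$. From $G_n=X_n-tX_{n-1}$ we get $2\langle G_n,X_n\rangle=|X_n|^2-t^2|X_{n-1}|^2+|G_n|^2$. Since $1-t^2\rho^2\ge3/(4h)$,

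$$2[G,S_hG]\ge E|X_N|^2+\frac3{4h}\sum_{n<N}\rho^{2(n-N)}E|X_n|^2+[G,G].\tag{19}$$

In particular, $[G,UG]$ and $[G,VG]$ are nonnegative. Denote their sum by $\mathcal E_N$. By Parseval's identity, $[G,BG]$ is the mean value over $|z|=\rho$ of

$$\rho^{-2N}\operatorname{Re}B(z)\;E\Big|\sum_{n\le N}G_nz^n\Big|^2.$$

Thus (15) implies

$$\mathcal E_N\le3[G,ZG].\tag{20}$$

*(d) Decomposition of the trend.* For $h\le\tau$, put

$$A_h=h^{-1}(1+z+\dots+z^{h-1}),\qquad C_h=1-(1-A_h^{k+2})^k.$$

The series $A_h$ and $h\Delta A_h=\Delta_h$ are bounded. The series $1-A_h=h^{-1}\sum_{j<h}(1-z^j)$ is a bounded multiple of $h\Delta$. Hence $C_h$ is a bounded multiple of $A_h^{k+2}$, and $1-C_h$ is a bounded multiple of $(h\Delta)^k$. For $h<\tau$, these two statements remain true with $C_{2h}$ in place of $C_h$, because $A_{2h}=\frac12(1+z^h)A_h$. It follows that

$$C_h-C_{2h}=C_h(1-C_{2h})-C_{2h}(1-C_h)$$

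is a bounded multiple of $A_h^2\Delta_h^k$. By (14), $(1-U)^kC_\tau$ is a bounded multiple of $A_\tau^2\Delta_\tau^k$. Multiplying $1=C_1=C_\tau+\sum_{h<\tau}(C_h-C_{2h})$ by $(1-U)^k$, we obtain

$$1-Q=\sum_{h\le\tau}B_hA_h^2\Delta_h^k,\qquad B_h\text{ bounded}.\tag{21}$$

Summing (5) with $r=1$ repeatedly gives $|\theta_n|\le Kn^k(\Gamma+\delta)$. We use this for $n\le k\tau$ and (5) for larger $n$. For all $n\ge1$ and $h\le\tau$ we get

$$|\Delta_h^k\theta_n|\le\delta_n\omega(h),\qquad\text{where }\ \delta_n=\delta+K\tau^k(\Gamma+\delta)\rho^{-n/2}.$$

We have $\delta_n\le\delta_{n-j}\le\rho^{j/2}\delta_n$. Hence a bounded series preserves an estimate by $\delta_n$, up to a factor $K$. Moreover, $\sum_{n\le N}\rho^{2(n-N)}\delta_n^2\le5\tau\delta_N^2$.

Now

$$2\Pi-Z=\{2-(1+Q)V+2p\Delta(1+Q+Q^2)\}(1-Q).$$

Insert (21). Each of the two factors $A_h$ can absorb one factor $h\Delta$. Thus $D=\sum_{h\le\tau}D^h$, where

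$$|D^h_n|+h|\Delta D^h_n|\le K\delta_n\omega(h)(1+p/h)\le K\delta_nc_hh^{1/2}.\tag{22}$$

*(e) The right side of* (18). With $X$ and $t$ as in (c), summation by parts gives

$$[G,D^h]=E\langle X_N,D^h_N\rangle+\sum_{n<N}\rho^{2(n-N)}E\big\langle X_n,\ (1-t\rho^2)D^h_{n+1}-\Delta D^h_{n+1}\big\rangle.$$

Here $0\le1-t\rho^2\le1/h$. By (19), (22) and the Schwarz inequality,

$$|[G,D^h]|\le K\delta_Nc_h\tau^{1/2}[G,S_hG]^{1/2}.$$

Since $\sum c_h^2/a_h=c^2\tau/\epsilon$, another application of the Schwarz inequality gives

$$|[G,D]|\le K\delta_Nc\tau\,[G,VG]^{1/2}\le K\delta_NW(\tau)\,\tau^{1/2}\mathcal E_N^{1/2}.$$

Further, $\|\gamma\Pi\|\le3Z(0)\le K/\tau$, and $[G,G]\le2\tau\mathcal E_N$ by (19) with $h=\tau$. Hence $|[G,\gamma\Pi\xi]|\le K\sigma\mathcal E_N^{1/2}$. Together with (18) and (20), these estimates show that

$$(\mathcal E_N/\tau)^{1/2}\le K\beta_N,\qquad\text{where }\ \beta_N=\delta_NW(\tau)+\sigma\tau^{-1/2}.\tag{23}$$

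*(f) Conclusion.* By (19), (13) and $\sum a_h=\epsilon/\tau$, each of the quantities

$$E|(UG)_N|^2,\qquad E|(VG)_N|^2,\qquad\gamma^2E|G_N|^2$$

is at most $K\mathcal E_N/\tau\le K\beta_N^2$. By (22), $|D_N|\le K\beta_N$. This holds for every $N$, and $\beta_{N-j}\le\rho^{j/2}\beta_N$. By (17) and (a), $u$ is obtained from $UG$, $VG$, $\gamma G$ and $D$ by applying bounded series and adding. Hence $E|u_N|^2\le K\beta_N^2$. Finally, (8) and $\log\rho\ge1/(5\tau)$ give (12). ∎

COROLLARY 1. *Assume* (3) *and* (4) *with $\sigma=0$. Let $\theta_n$ be a polynomial in $n$ of degree less than $k$, where $k\ge2$, and let $|\theta_1|,\dots,|\theta_k|\le\Gamma$. Then the scheme* (11), *with $\omega(r)=r^k$ and the least admissible $\tau$, satisfies*

$$|x_n-\theta_n|\le K\kappa^k\,\Gamma\exp\{-n/(K\kappa^{1/2})\}.$$

PROOF. Here $I(\tau)\ge\tau^{k-1/2}$ and $J(\tau)\le K\tau^{k-3/2}$, so $\tau_0\le K\kappa^{1/2}$. Apply (12) with $\delta=0$. ∎

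**3. Arbitrary methods.** By a *method* we now mean any measurable rule, possibly randomized, which chooses from $y_1,\dots,y_{n-1}$ both the point $x_n$ and an estimate $\hat x_n$ of $\theta_n$. The two need not coincide, and the rule may depend on $\mu,L,k,\omega,\delta,\sigma$. For $\delta>0$, let $\tau_1$ be the least $\tau$ for which

$$\mu\delta\,\omega(\tau)\tau^{1/2}\ge\sigma.\tag{24}$$

THEOREM 2. *Let $H$ be infinite-dimensional and $\delta>0$. There is a finite $\Gamma$ with the following property. For every method and every $N$, there exist a function, observations and a trend satisfying* (3), (4), (5) *and $\sup_n|\theta_n|\le\Gamma$, for which*

$$(E|\hat x_N-\theta_N|^2)^{1/2}\ge K^{-1}\delta\{W(\tau_0)+\omega(\tau_1)\}.\tag{25}$$

PROOF. Again let $\mu=1$. It suffices to obtain each of the two terms separately. Fix a $k$ times continuously differentiable function $b$ on the line, vanishing outside $(-1,1)$, with $b(t)=(1-t)^{k+1}$ for $0\le t\le1$.

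*(a) The term $\omega(\tau_1)$.* Let $f=\frac12|\cdot|^2$, let $e$ be a unit vector, and let the $\xi_n$ be independent $N(0,\sigma^2)$ multiples of $e$. Put $T=\max(1,\tau_1/2)$ and consider the two trends

$$\theta_n=\pm\epsilon_1\delta\,\omega(T)\,b((n-N)/T)\,e.$$

Since $\omega(T)\min\{1,(r/T)^k\}\le2^k\omega(r)$, both satisfy (5) if $\epsilon_1=\epsilon_1(k)$ is small.

If $T=1$, the two laws of the data preceding time $N$ coincide. Otherwise $T\delta^2\omega(T)^2<\sigma^2$, and their Kullback-Leibler divergence is $2\sigma^{-2}\sum_{n<N}|\theta_n|^2\le K\epsilon_1^2$. For small $\epsilon_1$, their total variation distance is then at most $\frac12$. For one of the signs, therefore, $|\hat x_N-\theta_N|\ge\epsilon_1\delta\omega(T)$ with probability at least $\frac14$.

This gives the second term. As $\omega(\tau_1)\ge1$, it also gives the first one when $\tau_0\le K$. In the rest of the proof the observations are exact, and $T$ is chosen anew.

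*(b) The profile of the wave.* Given $T$, we select scales by a standard device of interpolation theory [2]. Start with $h_0=1$. If $h_i<T$, let $h_{i+1}$ be the least $h\in(h_i,T]$ such that

$$\omega(h)\ge2\omega(h_i)\qquad\text{and}\qquad h^{-k}\omega(h)\le\tfrac12h_i^{-k}\omega(h_i);\tag{26}$$

if there is none, let $h_{i+1}=T$. Denote summation over the selected scales by $\sum'$, and put

$$\tilde\omega(r)=\sum\nolimits'\omega(h)\min\{1,(r/h)^k\}.$$

Apart from the term $h=T$, the terms decrease geometrically on either side of $r$. Hence $\tilde\omega(r)\le K\omega(r)$ for all $r\ge1$.

Conversely, $\omega(h)\le2^{k+1}\tilde\omega(h)$ for every $h\le T$. This is clear for selected $h$. If $h_i<h<h_{i+1}$, then $h_{i+1}/2$ violates one of the conditions (26). If it violates the first, then $\omega(h)\le2\omega(h_i)$. If it violates the second, then

$$\omega(h)\le(h/h_i)^k\omega(h_i)\le2^{k+1}(h/h_{i+1})^k\omega(h_{i+1}).$$

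Inserting $\omega(h)\le2^{k+1}\tilde\omega(h)$ in (6) and changing the order of summation, we get

$$I(T)\le K\sum\nolimits'\omega(h)h^{-1/2},\qquad J(T)\le K\sum\nolimits'\omega(h)h^{-3/2}.\tag{27}$$

(This derivation of the second inequality needs $k\ge2$. For $k=1$ it holds because $J(T)\le4$ and the scale $1$ is selected.)

For integers $l$, define

$$\psi(l)=\epsilon_2\delta\sum\nolimits'\omega(h)h^{-1/2}b(l/h).$$

The $\ell^2$-norm of the sequence $\Delta_r^k\,b(l/h)$ is at most $Kh^{1/2}\min\{1,(r/h)^k\}$. Thus, for a small $\epsilon_2=\epsilon_2(k)$,

$$\sum_l|\Delta_r^k\psi(l)|^2\le\delta^2\omega(r)^2\qquad\text{for all }r.\tag{28}$$

The function $\psi$ vanishes for $|l|\ge T$, and is convex and nonincreasing for $l\ge0$. Put

$$a=\psi(0),\qquad\alpha=\psi(0)-\psi(1),\qquad R=T^{1/2}a.$$

By (27) and $b(0)-b(1/h)\ge1/h$, we have $K^{-1}\delta I(T)\le a\le K\delta I(T)$ and $\alpha\ge K^{-1}\delta J(T)$.

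If $T<\tau_0$, the failure of (7) at $\tau_0/2$ and the monotonicity of $I/J$ give $\kappa J(T)/(TI(T))\ge\tau_0/(2T)$. By (a) we may suppose $\tau_0$ large, and take for $\tau_0/T$ a sufficiently large power of two depending only on $k$. Then, using (8),

$$\kappa\alpha\ge256\,Ta,\qquad R\ge K^{-1}\delta W(\tau_0).\tag{29}$$

In particular, $\kappa\ge256$.

*(c) The trend and the function.* Let $N'=N+T$, and let $e_1,\dots,e_{N'}$ be an orthonormal system, to be chosen in (f). The trend is

$$\theta_n=-Re_{N'}-\sum_{j=1}^{N'-1}\psi(j-n)e_j.$$

It satisfies (5) by (28), and it is bounded independently of $N$.

For $1\le n\le N$, let $P_n$ be the orthogonal projection on the span of $e_n,\dots,e_{N'}$. Put $w_0=0$ and

$$w_n=-P_n\theta_n-\tfrac12\alpha e_n,\qquad\lambda=\tfrac12\kappa\alpha,\qquad\epsilon_0=\kappa\alpha^2/16.$$

Then $|w_n|\le2R$. Starting from $F_0(v)=|v|^2$, define recursively

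$$
\begin{gathered}
\Phi_n(v)=F_{n-1}(v+d)+|d|^2-\lambda\langle d,e_n\rangle+\epsilon_0,\qquad\text{where } d=w_n-P_nv,\\
F_n=\max(F_{n-1},\Phi_n).
\end{gathered}\tag{30}
$$

Since $v+d=(v-P_nv)+w_n$, induction shows that $\Phi_n-|\cdot|^2$ and $F_n-|\cdot|^2$ are convex and continuous. Let $f$ be obtained from $F=F_N$ as in part (ii) of the Lemma.

*(d) The active piece.* Put $\eta=\min\{R,\ \epsilon_0/(\lambda+16R)\}$. We claim that

$$F(0)=0,\qquad\text{and}\qquad F(v)=\Phi_i(v)\ \text{ whenever }|P_iv-w_i|\le\eta,\quad1\le i\le N.\tag{31}$$

The function $F_{n-1}$ is the maximum of $F_0,\Phi_1,\dots,\Phi_{n-1}$. The member with index $i$ is the sum of $|P_n(v-w_i)|^2$ and a function of $v-P_nv$. If $|P_nv|\le3R$, the passage from $v$ to $v+d$ therefore changes each member by at most $9R|d|$. Also $|d|\le5R$. Consequently

$$|\Phi_n(v)-F_{n-1}(v)+\lambda\langle d,e_n\rangle-\epsilon_0|\le16R|d|\qquad\text{if }|P_nv|\le3R.\tag{32}$$

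For $0\le i<n\le N$, put $d^0=w_n-P_nw_i$. Let $t=a-\psi(n-i)$ if $i\ge1$, and $t=a$ if $i=0$. In both cases $t\ge\alpha$, and $\langle d^0,e_n\rangle=t-\frac12\alpha\ge\frac12t$.

For $i\ge1$, the vector $d^0$ has at most $T$ nonzero coordinates, and they lie in $[0,t]$ by the convexity of $\psi$. For $i=0$, we have $|d^0|\le2R$. So $|d^0|\le2T^{1/2}t$ in both cases, and (29) yields

$$\lambda\langle d^0,e_n\rangle-16R|d^0|\ge t\big(\tfrac14\kappa\alpha-32Ta\big)\ge2\epsilon_0.\tag{33}$$

Now let $|P_iv-w_i|\le\eta$, or let $i=0$ and $v=0$. For every $n>i$ we have $|P_nv|\le3R$ and $|d-d^0|\le\eta$. By (32) and (33), $\Phi_n(v)\le F_{n-1}(v)$. Hence $F(v)=F_i(v)$. If $i\ge1$, then (32) with $n=i$ and $|d|\le\eta$ gives $\Phi_i(v)\ge F_{i-1}(v)$. This proves (31).

Since $F\ge F_0$, the minimum of $F$ is at $0$. By the Lemma, $f$ has its minimum at $0$ and satisfies (3).

*(e) The observations.* Let $n\le N$ and $|P_nx|\le\eta$, and put $u=x-\theta_n$. By induction in (30), $\Phi_n(v)$ is a sum of three terms:

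- a function of the coordinates of $v$ along $e_1,\dots,e_{n-1}$;
- the term $|P_nv-w_n|^2+\lambda\langle P_nv-w_n,e_n\rangle$;
- the squared norm of the component of $v$ orthogonal to the whole system.

Thus $\Phi_n(v)+\frac12\kappa|u-v|^2$ can be minimized over the three components separately. Since $P_nu=P_nx+w_n+(\lambda/\kappa)e_n$, the minimum point satisfies

$$P_nv-w_n=\frac{\kappa}{\kappa+2}P_nx.$$

By (31), $F=\Phi_n$ at this point. As $F\ge\Phi_n$ everywhere, the same point minimizes $F(v)+\frac12\kappa|u-v|^2$. The Lemma now gives

$$M(x-\theta_n)=\frac{2\kappa}{\kappa+2}\,x+\lambda e_n+\sum_{j<n}\Psi_{nj}\big(\langle x,e_1\rangle,\dots,\langle x,e_{n-1}\rangle\big)e_j.\tag{34}$$

The continuous functions $\Psi_{nj}$ are the same for every choice of the orthonormal system. In particular, the right side of (34) does not involve $e_{n+1},\dots,e_{N'}$.

*(f) The choice of the system.* Consider an auxiliary run of the method, in which $y_n$ is always the right side of (34) at $x=x_n$. In this run, $x_n$ and $\hat x_n$ depend only on $e_1,\dots,e_{n-1}$ and on the randomization.

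The coordinates of any random element of $H$ in a fixed orthonormal basis tend to zero almost surely. We can therefore choose distinct basis vectors $e_1,e_2,\dots,e_{N'}$ successively, so that for each $j$ the event

$$|\langle x_n,e_j\rangle|\le\eta/N'\quad\text{and}\quad|\langle\hat x_n,e_j\rangle|\le R/2\qquad\text{for all }n\le\min(j,N)$$

has probability at least $1-1/(2N')$.

With probability at least $\frac12$, all these events occur. Then $|P_nx_n|\le\eta$ for all $n\le N$, and by (34) and induction the true run coincides with the auxiliary one. Since $\langle\theta_N,e_{N'}\rangle=-R$, we then have $|\hat x_N-\theta_N|\ge R/2$. In view of (29), this gives the first term of (25). ∎

**4. The minimax error.** Let $H$ be infinite-dimensional and $\delta>0$. Define $\mathcal R$ as the infimum of the numbers $R\ge0$ for which some method satisfies

$$\limsup_{n\to\infty}\ \sup E|\hat x_n-\theta_n|^2\le R^2\qquad\text{for every }\Gamma<\infty.$$

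The supremum extends over all functions, observations and trends subject to (3), (4), (5) and $|\theta_1|,\dots,|\theta_k|\le\Gamma$.

THEOREM 3. *With $W$, $\tau_0$, $\tau_1$ defined by* (6), (7), (24),

$$K^{-1}\delta\{W(\tau_0)+\omega(\tau_1)\}\le\mathcal R\le K\delta\{W(\tau_0)+W(\tau_1)\}.\tag{35}$$

*If $\sigma=0$, or more generally if $\tau_1\le\tau_0$, then for every modulus $\omega$,*

$$K^{-1}\delta W(\tau_0)\le\mathcal R\le K\delta W(\tau_0).$$

*If $W(\tau)\le A\omega(\tau)$ for all $\tau$, then the bounds* (35) *agree within a factor $KA$ for every $\sigma$.*

PROOF. The lower bound is Theorem 2. For the upper bound, use Theorem 1 with $\hat x_n=x_n$ and the least $\tau\ge11k^2\max(\tau_0,\tau_1)$. By (24), $\sigma/(\mu\tau^{1/2})\le\delta\omega(\tau_1)$. All the assertions now follow from (8). ∎

Since $W(\tau_0)\ge\omega(\kappa^{1/2})$, no method has an error of smaller order than $\delta\omega(\kappa^{1/2})$. We can say exactly when this order is reached.

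COROLLARY 2. *Fix $k$ and $\omega$, and let $\sigma=0$. The ratio $\mathcal R/(\delta\omega(\kappa^{1/2}))$ is bounded for $\kappa\ge1$ if and only if*

$$\sum_{h\le\tau}\omega(h)h^{-3/2}=O\big(\omega(\tau)\tau^{-3/2}\big)\qquad\text{as }\tau\to\infty.\tag{36}$$

*Under* (36), *$\mathcal R\asymp\delta\{\omega(\kappa^{1/2})+\omega(\tau_1)\}$ for all $\sigma\ge0$, with constants depending only on $k$ and $\omega$.*

PROOF. Suppose $J(\tau)\le A\omega(\tau)\tau^{-3/2}$ for all $\tau$. Then $\tau I(\tau)/J(\tau)\ge\tau^2/A$, so $\tau_0\le2(A\kappa)^{1/2}$. Also $W(\tau)\le\tau^{3/2}J(\tau)\le A\omega(\tau)$. Theorem 3 gives the sufficiency and the last assertion.

Conversely, take $\kappa=\tau^2$. Then $\tau_0\ge\tau$, and by (7),

$$W(\tau_0)^2\ge\kappa I(\tau_0)J(\tau_0)\ge\tau^{3/2}\omega(\tau)J(\tau).$$

If the ratio is bounded, then $W(\tau_0)=O(\omega(\tau))$ by Theorem 3, and (36) follows. ∎

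COROLLARY 3. *Let $\omega(r)=r^s$, $0\le s\le k$. If $\sigma=0$, then* (1) *holds. If $s>\frac12$ and $\sigma\ge0$, then $\mathcal R$ is of the order of the right side of* (1) *plus $\delta^{1/(2s+1)}(\sigma/\mu)^{2s/(2s+1)}$. The constants depend only on $k$ and $s$.*

PROOF. The sum $I(\tau)$ is of order $1$, $\log2\tau$ or $\tau^{s-1/2}$, according as $s$ is less than, equal to or greater than $\frac12$. Likewise, $J(\tau)$ is of order $1$, $\log2\tau$ or $\tau^{s-3/2}$, according as $s$ is less than, equal to or greater than $\frac32$. In the five cases of (1), $\tau_0$ is therefore of order

$$\kappa,\qquad\kappa/\log2\kappa,\qquad\kappa^{2/(2s+1)},\qquad(\kappa\log2\kappa)^{1/2},\qquad\kappa^{1/2},$$

respectively. Substitution in $W(\tau_0)=\tau_0^{1/2}I(\tau_0)$ gives (1). For $s>\frac12$ we have $W(\tau)\asymp\tau^s$ and $\tau_1\asymp1+(\sigma/(\mu\delta))^{2/(2s+1)}$, and (35) completes the proof. ∎

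Two questions are not settled here. One is the order of $\mathcal R$ when $\tau_1$ is much larger than $\tau_0$ and $W/\omega$ is unbounded, as happens for $s\le\frac12$ with large observation errors. The other is the minimax error in a fixed finite dimension, where Theorem 1 remains valid but Theorem 2 does not apply.

## REFERENCES

[1] BAUSCHKE, H. H. and COMBETTES, P. L. (2011). *Convex Analysis and Monotone Operator Theory in Hilbert Spaces.* Springer, New York.

[2] BRUDNYĬ, YU. A. and KRUGLJAK, N. YA. (1991). *Interpolation Functors and Interpolation Spaces* **1**. North-Holland, Amsterdam.

[3] CUTLER, J., DRUSVYATSKIY, D. and HARCHAOUI, Z. (2023). Stochastic optimization under distributional drift. *J. Mach. Learn. Res.* **24** (147) 1–56.

[4] DEVOLDER, O., GLINEUR, F. and NESTEROV, YU. (2013). Intermediate gradient methods for smooth convex problems with inexact oracle. CORE Discussion Paper 2013/17.

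[5] DUPAČ, V. (1965). A dynamic stochastic approximation method. *Ann. Math. Statist.* **36** 1695–1702.

[6] GUZMÁN, C. and NEMIROVSKI, A. (2015). On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity* **31** 1–14.

[7] LESSARD, L., RECHT, B. and PACKARD, A. (2016). Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* **26** 57–95.

[8] MADDEN, L., BECKER, S. and DALL'ANESE, E. (2020). Bounds for the tracking error of first-order online optimization methods. arXiv:2003.02400.

[9] NEMIROVSKY, A. S. and YUDIN, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley, New York.

[10] NESTEROV, YU. (2004). *Introductory Lectures on Convex Optimization.* Kluwer, Boston.

[11] RUPPERT, D. (1979). A new dynamic stochastic approximation procedure. *Ann. Statist.* **7** 1179–1195.

[12] UOSAKI, K. (1974). Some generalizations of dynamic stochastic approximation processes. *Ann. Statist.* **2** 1042–1048.

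[13] VAN SCOY, B. and BIANCHIN, G. (2026). Convex synthesis of first-order methods for time-varying smooth strongly convex optimization. arXiv:2604.09926.

[14] WU, A. X., PETERSEN, I. R. and SHAMES, I. (2025). A fundamental convergence rate bound for gradient based online optimization algorithms with exact tracking. Preprint.

[15] ZAMES, G. and FALB, P. L. (1968). Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control* **6** 89–108.
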